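# Fair $k$-Center: a Matching Lower Bound for the Coreset Approach in Low Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-center clustering picks $k$ representatives of a data set while capping how many come from each of $m$ groups. In metrics of doubling dimension $D$, Gan, Golin, Yang and Zhang obtain a $(3+\epsilon)$-approximation, in one streaming pass or one MapReduce round, from a coreset of $O(mk\epsilon^{-D})$ points. No information-theoretic argument can justify the factor $\epsilon^{-D}$, because $O(mk)$ points already determine a $2$-approximation. We show that running time justifies it. Unless NP = RP, every polynomial-time $(3+\epsilon)$-approximation in either model needs $\Omega(mk\epsilon^{-D})$ words, for every sufficiently large constant $D$ and $m\ge k^{\Omega(1)}$. In particular, reaching the static ratio $3$ in one pass and polynomial time requires linear memory, even in constant dimension.

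## 1 Introduction

A data summary is more useful when no demographic group can dominate it, and fair $k$-center is a standard way to ask for such a summary. When the data is too large for one machine's memory, the usual method is to compress it to a *coreset* and run a static algorithm on the result.

Gan et al. (2023) do this in metrics of bounded doubling dimension. They keep a net at scale about $\epsilon\cdot OPT$, together with one representative of every group near every net point. This coreset is accurate to within $1+\epsilon$, but it is then handed to an algorithm that is only accurate to within $3$. We ask whether this precision is wasted: does a $(3+\epsilon)$-approximation need a summary that grows as $\epsilon$ shrinks?

### 1.1 Definition of the Problem and Results

The input is a set $P$ of $n$ points in a metric space $(X,d)$. Each point carries one of $m$ group labels. Group $j$ has capacity $k_j\ge1$, and $k=\sum_j k_j$. A set $S\subseteq P$ is *feasible* if it respects all capacities. Its cost is $C(S)=\max_{p\in P}d(p,S)$, and $OPT$ is the least cost of a feasible set.

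In the *MapReduce* model, $P$ is split among processors, each of which sends one message to a coordinator. In the *streaming* model, $P$ is read once and the solution is reported at the end.

For fixed doubling dimension $D$, the algorithms of Gan et al. use $O(mk\epsilon^{-D})$ points per message or in memory. If time is unlimited, their coreset with constant accuracy, solved exactly, gives ratio $2$ from $O(mk)$ points. If memory is unlimited, ratio $3$ takes polynomial time. One might therefore hope for ratio $3$ with both polynomial time and $O(mk)$ points.

We rule this out. Assume NP $\ne$ RP, let $D$ be at least an absolute constant $D_0$, and let $k$ and $1/\epsilon$ be at most polynomial in $m$. Then:

- Every polynomial-time $(3+\epsilon)$-approximation in the MapReduce model needs messages of $\Omega(mk\epsilon^{-D})$ words (Theorem 4.1).
- Every polynomial-time one-pass $(3+\epsilon)$-approximation needs $\Omega(mk\epsilon^{-D})$ words of memory (Theorem 5.1).
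- Every polynomial-time one-pass $3$-approximation needs $\Omega(n)$ words, even when $n$ is an arbitrarily large power of $k$ (Corollary 5.2).

The first two bounds match the coreset up to a factor depending only on $D$. They hold for arbitrary positive capacities, for randomized algorithms, and for summaries that are arbitrary bit strings.

Our main tool is an input on which an algorithm has only two ways to succeed. It can solve an NP-hard problem, or it can output many specific points whose importance becomes known only after the summary is made.

### 1.2 Related Works

Static $3$-approximations are due to Chen et al. (2016) and Jones et al. (2020). A layered construction of Chuzhoy et al. (2005) shows that beating $3$ is NP-hard in general metrics when some points are forbidden as centers. Thejaswi (2026) extends this to positive group requirements. Our construction borrows the idea of stacking covering problems in layers.

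Coresets of size proportional to $\epsilon^{-D}$ also appear in Ceccarello et al. (2019) for $k$-center and in Pietracaprina et al. (2020) for matroid center. Without any assumption on the dimension, Chiplunkar et al. (2020) reach $3+\epsilon$ in two passes, and Guo et al. (2025) reach $5+\epsilon$ in one.

Three earlier lower bounds are closest to ours. Kale (2019) shows that one-pass matroid center of rank $k$ needs $\Omega(k^2)$ bits for any constant ratio. De Berg et al. (2023) show that deterministically maintaining an $\epsilon$-coreset for $k$-center needs $\Omega(k\epsilon^{-D})$ space. Chiplunkar et al. (2020) show that, in general metrics, processors that send few of their points cannot beat ratio $4$. All three are unconditional, so their methods cannot give any dependence on $\epsilon$ at ratio $3+\epsilon$ in fixed dimension.

Harsha et al. (2007) construct functions with a tradeoff between communication and running time. Our results exhibit such a tradeoff for a clustering problem. We use the dense Ruzsa–Szemerédi graphs of Alon et al. (2012); Goel et al. (2012) used graphs of this type for streaming lower bounds. The *patterns* in Section 3.1 are modeled on the soundness condition of Feige (1998) and on congestion hardness as in Chekuri & Khanna (2004). The *sheets* use redundancy in the spirit of von Neumann (1956).

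## 2 Notation and Terminology

We write $[r]=\{1,\dots,r\}$, and $\log$ is to base $2$. The space $X$ is finite, and algorithms have free read-only access to its distance table and to the capacities. An input point is given by its location and its group, and several points may share a location. A *word* is $\lceil\log(m|X|)\rceil$ bits, enough for one point. *Polynomial time* means polynomial in $n$, $k$ and the size of the table. A randomized $\rho$-approximation must return a feasible $S\subseteq P$ with $C(S)\le\rho\cdot OPT$ with probability at least $2/3$.

**Definition 2.1.** $X$ has *doubling dimension* at most $D$ if, for all $r$, each ball of radius $r$ lies in a union of $2^D$ balls of radius $r/2$.

**Definition 2.2.** A *parameter family* assigns to each $m\ge 2$, in time polynomial in $m$, positive capacities $k_1,\dots,k_m$ and a rational $\epsilon\in(0,1/2)$ such that $k$ and $1/\epsilon$ are $m^{O(1)}$. Constant $\epsilon$ is allowed.

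**Lemma 2.3** (Gan et al., 2023, Lemmas 3.8, 4.1, 4.3 and 5.1). *Fix $D$ and let $0<\delta<1$. In both models, a summary can be built in polynomial time with $O(mk\delta^{-D})$ points per message or in memory. Running a static $\rho$-approximation on it yields a $\rho(1+3\delta)$-approximation for $P$.*

A *label cover* instance consists of a simple biregular bipartite graph with sides $U$ and $R$, a label set for each side, and a map $\pi_{uv}$ from left labels to right labels for each edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges that a labeling satisfies.

**Lemma 2.4** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\theta>0$ there is a polynomial-time map from 3SAT formulas $\varphi$ to label cover instances whose degrees and label sets are bounded in terms of $\theta$ alone. The value is $1$ if $\varphi$ is satisfiable and at most $\theta$ otherwise.*

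Labels $a,a'$ of distinct $u,u'\in U$ *clash* if $\pi_{uv}(a)\neq\pi_{u'v}(a')$ for some common neighbor $v$. A clash-free labeling of a subset of $U$ extends to a labeling that satisfies every edge at that subset. Hence

$$\text{if the value is at most }\theta,\text{ a clash-free labeling labels at most }\theta|U|\text{ vertices of }U.\tag{1}$$

The next lemma is a sampling form of the construction in Alon et al. (2012, Section 2.2).

**Lemma 2.5.** *Given $J\ge2$, one can build in time polynomial in $J$ a set $A$ with $8\le|A|\le 8J^{17}$ and a relation $\sim$ on $A$, in which every $x$ is related to the same number of elements, at least $|A|/2$. One can also sample, in polynomial time, pairs $(x_j,y_j)_{j\in[J]}$ such that*

- *$x_j\sim y_{j'}$ if and only if $j=j'$;*
- *each $(x_j,y_j)$ is uniform among all related pairs.*

(see proof in appendix)

## 3 Lower Bound Technique

### 3.1 A Layered Graph

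The static $3$-approximations serve a point in three hops: to an optimal center, on to a pivot, and on to the center chosen for that pivot. We first build a graph in which it is NP-hard to avoid many routes of this shape. Its components must have bounded size, so that the dimension stays constant.

**Definition 3.1.** A *layered graph* has vertex set $V_0\cup\dots\cup V_4$, with edges only between consecutive layers. Its vertices are partitioned into *blocks*, with no edges between blocks. Each of $V_0,\dots,V_3$ is also partitioned into *classes*, which may span several blocks.

A set $F\subseteq V_0\cup\dots\cup V_3$ is *admissible* if it has at most one vertex in each class. It is *dominating* if every vertex is in $F$ or adjacent to $F$. A vertex $c\in V_4$ is *exposed* to $F$ if every walk of length at most $3$ from $c$ to $F$ has length exactly $3$ and stays within $V_3\cup V_4$.

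**Lemma 3.2.** *There are a constant $M\ge3$ and a polynomial-time map from 3SAT formulas $\varphi$ to layered graphs, with blocks and classes of size at most $M$, such that the following holds. Let $N$ be the number of blocks.*

1. *If $\varphi$ is satisfiable, some admissible set is dominating.*
2. *Otherwise, for every admissible $F$, at least $N/8$ blocks contain a vertex exposed to $F$.*

The difficulty is that the vertices of $V_3$ must themselves be served. The edges that serve them create walks $V_4\to V_3\to V_2\to V_3$. Along these, one chosen vertex of $V_3$ can replace all its siblings and switch off a constraint. We therefore repeat each constraint on a grid that is too large to be switched off.

**Proof.** A *selector* is a family of disjoint vertex sets, called *options* and indexed by labels. A *transversal* consists of one vertex from each option. A set $F$ *solves* the selector *with label $a$* if it contains option $a$. Thus $F$ solves the selector with some label if and only if it meets every transversal. If some option is empty, both conditions hold trivially.

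We *wire* a collection of selectors from a list of *forbidden pairs*, each of which names a label of one selector and a label of another. The options start empty. For each forbidden pair we create a class of two new vertices and put one in each of the two options named. Wiring has two properties:

- An admissible set never solves two selectors with a forbidden pair of labels.
- If a choice of labels avoids all forbidden pairs, the union of the chosen options has at most one vertex per class.

*Constants.* We apply Lemma 2.4 to $\varphi$ twice. The *inner* instance uses soundness $1/3$. Let the constant $q$ bound its number of left labels, and put

$$K=(7q)^q,\qquad s=2K+1,\qquad \theta=\frac1{4s^2}.$$

The *outer* instance $(U,R,\pi)$ uses soundness $\theta$. Taking disjoint copies preserves values, so we may assume that $R$ is also the left side of the inner instance. There is one block for each $u\in U$, so $N=|U|$.

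*Layers $V_0$ and $V_1$.* Each $u\in U$ gets a selector $Y_u$, indexed by the outer left labels. Wire these selectors by forbidding all clashing pairs. Their vertices form $V_1$, and those of $Y_u$ lie in block $u$. Block $u$ also has one vertex of $V_0$, which forms its own class and is adjacent to all vertices of $Y_u$.

*Layer $V_2$.* A *claim* is a triple $(u,\sigma,a)$, where $\sigma$ is a transversal of $Y_u$ and $a$ is an outer left label. A *pattern* at $v\in R$ is an $s\times s$ array of claims $(u,\sigma,a)$, with each $u$ a neighbor of $v$, in which the $s^2$ values $\pi_{uv}(a)$ are all different. Patterns at distinct $v,v'$ are *linked* if $v$ and $v'$ have a common neighbor in the inner instance.

Every pattern $\Pi$ gets a sequence of *sheets*: an initial one, followed by one for each pattern linked to $\Pi$. A sheet is an $s\times s$ array of selectors, each indexed by the inner left labels. Each of these selectors is *owned* by the claim in the same position of $\Pi$. Wire the sheet selectors by forbidding:

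- unequal labels at horizontally or vertically adjacent positions of a sheet;
- unequal labels at the same position of consecutive sheets of a pattern;
- inner labels that clash, at the same position of the sheet of $\Pi$ for $\Pi'$ and the sheet of $\Pi'$ for $\Pi$, whenever $\Pi$ and $\Pi'$ are linked.

The resulting vertices form $V_2$. If a selector is owned by $(u,\sigma,a)$, its vertices lie in block $u$ and are adjacent to every vertex of $\sigma$. A sheet selector is wired to at most $7$ others. Its options therefore have at most $7q$ vertices each, and it has at most $K$ transversals.

*Layer $V_3$.* For each transversal of each sheet selector, add a vertex to the same block, adjacent to the members of that transversal. Call these the *tests* of the selector, and give them distinct numbers in $[K]$. Tests with the same number in the same sheet form a class.

*Layer $V_4$.* Let $W(u,\sigma,a)$ be the set of all tests of all selectors owned by $(u,\sigma,a)$. For fixed $u$ and $\sigma$, these sets are the options of a selector $W(u,\sigma)$. For each of its transversals, add a vertex to block $u$, adjacent to the members of that transversal.

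All degrees and label sets in the two instances are bounded. Hence so are the numbers of claims per block, patterns per vertex and sheets per pattern. Blocks and classes therefore have size at most an absolute constant $M$, and the construction takes polynomial time.

*Part 1.* Take labelings that satisfy both instances. Let $a_u$ be the outer label of $u\in U$, and $b_v$ the inner label of $v\in R$. Let $F$ consist of:

- all of $V_0$;
- option $a_u$ of every $Y_u$;
- option $b_v$ of every sheet selector of every pattern at $v$;
- the set $W(u,\sigma,a_u)$ for every $u$ and $\sigma$.

No forbidden pair is used. All values $\pi_{uv}(a_u)$ at a given $v$ coincide, so a pattern contains at most one claim of the form $(u,\sigma,a_u)$. Thus in each sheet $F$ contains tests of at most one selector, and $F$ is admissible. Layer $V_0$ dominates $V_1$. Each vertex of $V_2\cup V_3\cup V_4$ is adjacent to a whole transversal of a selector that $F$ solves. So $F$ is dominating.

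*Part 2.* Let $\varphi$ be unsatisfiable and $F$ admissible. Suppose that fewer than $N/8$ blocks contain an exposed vertex. By (1), $F$ solves at most $\theta N\le N/8$ of the selectors $Y_u$. Let $U_0$ be the set of $u$ for which $Y_u$ is unsolved and block $u$ has no exposed vertex. Then $|U_0|\ge 3N/4$. For each $u\in U_0$, fix a transversal $\sigma_u$ of $Y_u$ that is disjoint from $F$.

Call a sheet selector *touched* if $F$ contains one of its tests. We first show that each $u\in U_0$ has a label $a_u$ such that

$$\text{every selector owned by }(u,\sigma_u,a_u)\text{ is solved or touched.}\tag{2}$$

If not, then for every $a$ the claim $(u,\sigma_u,a)$ owns a selector that is unsolved and untouched. That selector has a test $w_a$ whose transversal misses $F$. Let $c\in V_4$ be the vertex whose neighbors are the $w_a$, and consider the walks from $c$.

- A walk of length $0$ or $1$ ends at $c$ or at some $w_a$.
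- A walk of length $2$ ends in $V_4$ or in the transversal of some $w_a$.
- A walk of length $3$ that leaves $V_3\cup V_4$ passes through the transversal of some $w_a$. It ends in $\sigma_u$ or at a test of the same untouched selector.

None of these endpoints is in $F$. So $c$ is exposed, contrary to $u\in U_0$. This proves (2).

Next, call $v\in R$ *rich* if $\pi_{uv}(a_u)$ takes at least $s^2$ distinct values as $u$ ranges over the neighbors of $v$ in $U_0$. If $v$ is not rich, its most frequent value satisfies at least a $1/s^2$ fraction of its edges to $U_0$. Therefore at most a fraction $s^2\theta=1/4$ of all outer edges join $U_0$ to vertices that are not rich. At least $3/4$ of all edges meet $U_0$, so at least half of all edges meet rich vertices. By regularity, at least half of $R$ is rich.

For each rich $v$, fix a pattern $\Pi_v$ at $v$ made of claims $(u,\sigma_u,a_u)$ with $u\in U_0$. Consider any sheet of $\Pi_v$. Its tests form at most $K$ classes, so at most $K$ of its selectors are touched. By (2), all the others are solved; fix a solving label for each. Call a row or column *clean* if it has no touched selector. There are at least $K+1$ clean rows and at least $K+1$ clean columns.

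Labels are constant along each clean row and each clean column. Every clean row meets every clean column, so all of them carry one label, which we call the label of the sheet. Since $s=2K+1$, any two of the sheets considered have a clean row with the same index. This has two consequences:

- Consecutive sheets of $\Pi_v$ have the same label, so $\Pi_v$ has a single label $b_v$.
- If $\Pi_v$ and $\Pi_{v'}$ are linked, then $b_v$ and $b_{v'}$ do not clash.

Vertices whose patterns are not linked have no common inner neighbor, so their labels cannot clash either. We have found a clash-free inner labeling of at least half of $R$. This contradicts (1), since the inner value is at most $1/3$. ∎

### 3.2 The Metric Space and the Input

We now replace each vertex by a cloud of about $\epsilon^{-D}$ cells. A three-hop route within $V_3\cup V_4$ will have length at most $3+\epsilon$ only if it ends in the cell in which it began.

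Fix an integer $D\ge D_0:=\lceil\log M\rceil$ and the graph of Lemma 3.2, with its blocks numbered by $[N]$. Put $T=M^2$. Each class of $V_3$ shares a block with fewer than $T$ other classes. We can therefore color the classes of $V_3$ greedily with colors in $[T]$, so that distinct classes meeting a common block get different colors. Take $A$ from Lemma 2.5 with $J=MN$, and let

$$m=\max\{8MN|A|^T,\ 2^{96M}\}.\tag{3}$$

This is polynomial in $|\varphi|$. Take any positive capacities for $m$ groups, so that $k\ge m$, and any $\epsilon\in(0,1/2)$.

**Clouds.** Let $h\ge1$ be the largest integer with $2^{-h}>\epsilon$. Put $h'=h+\lceil(\log k)/D\rceil$ and $Q=[2^D]^{h+h'}$. For distinct $t,t'\in Q$, let $d_Q(t,t')=2^{-j}$, where $j\ge 1$ is the first position in which they differ.

The first $h$ digits of $t$ are its *cell*, and the rest are its *suffix*. Strings in different cells are more than $\epsilon$ apart. The number $H$ of cells and the number $\beta$ of bits in a suffix satisfy

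$$H=2^{Dh}\ge(2\epsilon)^{-D},\qquad \beta=Dh'\ge\log H+\log k\ge 96M.\tag{4}$$

**The space.** Define the positive integers

$$L_1=\left\lfloor\frac{k}{8MN|A|^T}\right\rfloor,\qquad L_2=\left\lfloor\frac{m}{2T|A|}\right\rfloor .$$

A *site* is a triple $\xi=(i,\mathbf x,p)$ with $i\in[N]$, $\mathbf x=(x^1,\dots,x^T)\in A^T$ and $p\in[L_1]$. For each vertex $v$ of block $i$, the site contains a *cloud* $\{(\xi,v,t):t\in Q\}$. There are at most $k/8$ clouds in all. Within a site, join

- $(\xi,v,t)$ to $(\xi,v,t')$ by an edge of length $d_Q(t,t')$;
- $(\xi,v,t)$ to $(\xi,v',t')$ by a unit edge, if $vv'$ is a graph edge that avoids $V_4$;
- $(\xi,v,t)$ to $(\xi,v',t')$ by a unit edge, if $vv'$ is a graph edge that meets $V_4$ and $t,t'$ have the same cell.

Distance within a site is the shortest-path distance, capped at $5$. The space $X$ consists of all sites and $k$ further *isolated* locations. Number the sites and isolated locations consecutively. Points in different parts, numbered $j$ and $j'$, are at distance $10|j-j'|$.

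**Lemma 3.3.** *$X$ is a metric space of doubling dimension at most $D$. Its size is polynomial in $k$ and $\epsilon^{-D}$, and a word has at most $3\beta$ bits.* (see proof in appendix)

**Groups.** Sort the groups by nondecreasing capacity.

- Name the first $T|A|L_2\le m/2$ groups by the triples $(\tau,y,p')\in[T]\times A\times[L_2]$.
- From the next groups, assign one to each class outside $V_3$, and one to the whole of $V_4$. This uses at most $MN+1\le m/4$ groups.
- Call the remaining groups *spare*. There are at least $m/4$ of them and they have the largest capacities, so their total capacity is at least $k/4$.

The input has two parts, $P=P_1\cup P_2$, which are drawn independently.

**The first part.** An *index* is a tuple $e=(\xi,w,g,t)$ in which

- $\xi=(i,\mathbf x,p)$ is a site;
- $w$ is a vertex of $V_3$ in block $i$, whose class has color $\tau$, say;
- $g=(\tau,y,p')$ is a group with $x^\tau\sim y$;
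- $t$ is a cell.

For each index $e$, draw an independent uniform suffix $Z_e$. The set $P_1$ has a point of group $g$ at location $(\xi,w,tZ_e)$.

**The second part.** Draw a cell $t^*$ and numbers $p_1\in[L_1]$, $p_2\in[L_2]$ independently and uniformly. Independently for each color, use Lemma 2.5 to draw pairs $(x_j,y_j)$ for the classes $j$ of that color.

The *active group* of a class $j\subseteq V_3$ of color $\tau$ is $(\tau,y_j,p_2)$. The active group of any other class is the group assigned to it above. Distinct classes have distinct active groups, because $x_j\sim y_{j'}$ holds only for $j=j'$.

The *active site* of block $i$ is $\xi_i=(i,\mathbf x,p_1)$. Here $x^\tau=x_j$ if block $i$ meets a class $j$ of color $\tau$, and there is at most one such class. Otherwise $x^\tau$ is drawn independently and uniformly from $A$.

The set $P_2$ has three kinds of points.

- **(a)** For each vertex $v\notin V_3$ of each block $i$, there is one point in cell $t^*$ of the cloud of $v$ in $\xi_i$. Its group is the one assigned to the class of $v$, or to $V_4$.
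- **(b)** In each cloud of each inactive site, there is one point of a spare group. No spare group is used beyond its capacity.
- **(c)** For each group $g$ that is not spare, there are $k_g-1$ points if $g$ is active, and $k_g$ points otherwise. All of these lie at different isolated locations.

The size of $P$ does not depend on the random choices, and $n\le (k/8)(m/2)H+k/8+k\le mkH$.

Let $w\in V_3$ lie in block $i$ and in a class $j$ of color $\tau$. Since $x_j\sim y_j$, the tuple

$$e(w)=(\xi_i,\,w,\,(\tau,y_j,p_2),\,t^*)$$

is an index. We call its point the *special point* of $w$.

**Lemma 3.4.** *For every outcome of the random choices:*

1. *If $\varphi$ is satisfiable, then $OPT\le1$.*
2. *Otherwise, every feasible $S\subseteq P$ with $C(S)\le3+\epsilon$ contains at least $N/8$ special points.*

**Proof.** For part 1, let $F$ be admissible and dominating. Select all points of kinds (b) and (c). For each $v\in F$, also select its special point if $v\in V_3$, and its point of kind (a) otherwise. This adds at most one point to each active group, so the selection is feasible.

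Clouds have diameter $1/2$, so the inactive sites and the active clouds of vertices in $F$ are served. Every other vertex $v$ has a neighbor in $F$. If $v\notin V_4$, the selected point of that neighbor is within distance $1$ of the whole cloud of $v$. If $v\in V_4$, then both that point and the only input point in the cloud of $v$ lie in cell $t^*$. They too are at distance $1$.

For part 2, note that $S$ must contain every point of kind (c). Within the active sites, $S$ therefore uses only active groups, each at most once.

We check that an active group occurs in the active sites only at vertices of its own class. This is clear outside $V_3$. Suppose the active group $(\tau,y_{j'},p_2)$ occurs at a vertex $w\in V_3$ of class $j$. Then $j$ has color $\tau$ and $x_j\sim y_{j'}$, so $j=j'$. It follows that the set $F$ of vertices whose active cloud meets $S$ is admissible.

By Lemma 3.2, at least $N/8$ blocks contain a vertex $c$ exposed to $F$. For each such $c$, its point of kind (a) is joined to a point of $S$ by a path of length at most $3+\epsilon<4$ inside its site. The unit edges of this path project to a walk of length at most $3$ from $c$ to $F$. Since $c$ is exposed, there are exactly three unit edges, and each joins $V_3$ to $V_4$. Such edges preserve the cell. The other edges have total length at most $\epsilon$, so they preserve it as well.

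The path thus ends in cell $t^*$ of the cloud of some $w\in V_3$, at a point of the active group of the class of $w$. The only such input point is the special point of $w$. Different blocks give different special points. ∎

### 3.3 One-Way Protocols

In a *one-way protocol*, a sender holding $P_1$ passes one message to a receiver holding $P_2$, who outputs a solution for $P_1\cup P_2$. The two may share random bits. Put $c_0=10^{-5}M^{-3}$.

**Lemma 3.5.** *Run a one-way protocol whose message has at most $c_0mkH$ words on the input above. The probability that its output is a subset of $P$ with at least $N/8$ special points is at most $1/6$.*

**Proof.** Let $\mu$ be the message and $\omega$ all the random bits of the protocol. Put $I_e=I(Z_e;\mu,\omega)$. The suffixes are independent of each other and of $\omega$. So $\sum_eI_e$ is at most the entropy of $\mu$, and Lemma 3.3 gives

$$\sum_e I_e\le 3\beta c_0mkH .$$

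By Fano's inequality, any function of $(\mu,\omega)$ equals $Z_e$ with probability at most $(I_e+1)/\beta$.

Condition on the choices that define $P_2$. They are independent of the suffixes, $\mu$ and $\omega$. The output is now a function of $(\mu,\omega)$, and each $e(w)$ is fixed. To guess $Z_{e(w)}$, take the suffix of the first output point, if any, with the site, vertex, group and cell of $e(w)$. This guess is correct whenever the output is a subset of $P$ that contains the special point of $w$. That event therefore has conditional probability at most $(I_{e(w)}+1)/\beta$.

Now remove the conditioning. In $e(w)$, the pair $(x_j,y_j)$ is uniform among at least $|A|^2/2$ pairs. The other $T-1$ coordinates of $\mathbf x$, together with $p_1$, $p_2$ and $t^*$, are uniform and independent of this pair and of each other. So $e(w)$ takes any given value with probability at most $1/\Lambda$, where

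$$\Lambda=\tfrac12|A|^{T+1}L_1L_2H\ \ge\ \frac12\cdot\frac{k}{16MN}\cdot\frac{m}{4T}\cdot H=\frac{mkH}{128M^3N}.$$

Let $\Sigma$ be the number of special points in the output, with $\Sigma=0$ if the output is not a subset of $P$. Each index involves only one vertex $w$, and $|V_3|\le MN$. Hence

$$\mathbb E[\Sigma]\le\frac1\beta\left(\frac{\sum_eI_e}{\Lambda}+MN\right)\le384\,c_0M^3N+\frac N{96}\le\frac N{48}.$$

Markov's inequality completes the proof. ∎

**Theorem 3.6.** *Fix an integer $D\ge D_0$ and a parameter family, and let $H\ge(2\epsilon)^{-D}$ be as in (4). Suppose that, for all large $m$, a randomized polynomial-time one-way protocol is a $(3+\epsilon)$-approximation in metrics of doubling dimension at most $D$, and sends at most $c_0mkH$ words on inputs of at most $mkH$ points. Then NP = RP.*

**Proof.** Given $\varphi$, choose $m$ by (3), padding $\varphi$ if necessary so that $m$ is large. Take the capacities and $\epsilon$ from the family. Build $X$, sample $P$, and simulate both parties. By Lemma 3.3, this takes time polynomial in $|\varphi|$.

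Accept if the output is a feasible subset of $P$, has cost at most $3+\epsilon$, and contains fewer than $N/8$ special points. We can test this because we generated $P$.

If $\varphi$ is unsatisfiable, Lemma 3.4 shows that we never accept. If $\varphi$ is satisfiable, then $OPT\le1$, so the output is feasible with cost at most $3+\epsilon$ with probability at least $2/3$. By Lemma 3.5, we accept with probability at least $2/3-1/6=1/2$. Hence 3SAT is in RP. ∎

## 4 The MapReduce Setting

**Theorem 4.1.** *Assume NP $\neq$ RP. Fix an integer $D\ge D_0$, a parameter family and a number $\ell\ge2$ of processors. Consider any randomized polynomial-time one-round $(3+\epsilon)$-approximation for metrics of doubling dimension at most $D$. For infinitely many $m$, its worst-case message length exceeds*

$$c_0\,mk\,(2\epsilon)^{-D}\ \text{ words}.$$

**Proof.** Give $P_1$ to the first processor and divide $P_2$ among the others. If equal loads are required, pad with repeated copies of points, each identified with its original. The receiver of a one-way protocol can simulate processors $2,\dots,\ell$ and the coordinator. Now apply Theorem 3.6. ∎

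Lemma 2.3, with $\rho=3$ and $\delta=\epsilon/9$, gives the matching upper bound. In this range of parameters, the optimal message length for polynomial-time algorithms is therefore $\Theta(mk\epsilon^{-D})$ words. With $\rho=1$ and $\delta=1/3$, the same lemma shows that a coordinator with unlimited time reaches ratio $2$ from messages of $O(mk)$ words.

## 5 The Dynamic/Streaming Setting

**Theorem 5.1.** *Assume NP $\ne$ RP. Fix an integer $D\ge D_0$ and a parameter family. Every randomized polynomial-time one-pass $(3+\epsilon)$-approximation for metrics of doubling dimension at most $D$ uses more than $c_0\,mk\,(2\epsilon)^{-D}$ words of memory for infinitely many $m$.*

**Proof.** Stream $P_1$ and then $P_2$. The memory contents after $P_1$ form the message of a one-way protocol, so Theorem 3.6 applies. ∎

The proof uses only insertions and a single query. The incremental algorithm of Gan et al. can answer a query after every insertion, so its memory is optimal even among algorithms that do much less.

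Letting $\epsilon$ shrink shows that the additive loss over the static ratio cannot be removed.

**Corollary 5.2.** *Assume NP $\neq$ RP, and fix integers $D\ge D_0$ and $r\ge1$. Let all capacities equal $1$. For infinitely many $k$, every randomized polynomial-time one-pass $3$-approximation for metrics of doubling dimension at most $D$ needs more than $c_0n$ words on streams of some length $n\ge k^r$.*

**Proof.** Here $k=m$. Take $\epsilon=m^{-r}/2$, so that $H\ge k^r$. A $3$-approximation is also a $(3+\epsilon)$-approximation. Pad the stream with repeated points to length $n=mkH$, and apply Theorem 3.6. ∎

On the same streams, $O(k^2)$ words suffice for ratio $2$ if time is unlimited.

## 6 Future Direction

Our bounds are tight when the number of groups is at least a fixed power of $k$, which includes the case of one center per group. The proof uses the groups to tie bounded blocks together, so it says nothing about constant $m$. For fixed $m$ and $D$, we do not know whether a polynomial-time one-pass algorithm can reach ratio $3$ with $O(k)$ points.

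We made no attempt to optimize constants: $D_0$ is very large and $c_0$ very small. The hard spaces are also not Euclidean. It remains to find the right dependence on $\epsilon$ for small $D$ and for Euclidean inputs.

## A Some Proofs

**Proof of Lemma 2.5.** Let $\nu=\lceil8\ln J\rceil$ and $A=[8]^\nu$, so that $8\le|A|\le8J^{17}$. Write $x\sim y$ if $x$ and $y$ agree in fewer than $\nu/4$ positions. By symmetry, every $x$ is related to the same number of strings. A uniform $y$ agrees with $x$ in $\nu/8$ positions on average, so by Markov's inequality that number is at least $|A|/2$.

By Hoeffding's inequality, at most $e^{-\nu/8}2^\nu\le 2^\nu/J$ binary strings lie at Hamming distance less than $\nu/4$ from a given one. A greedy search therefore finds $z_1,\dots,z_J\in\{0,1\}^\nu$ at pairwise distance at least $\nu/4$.

Draw a uniform related pair $(x,y)$. Obtain $(x_j,y_j)$ by exchanging the symbols of $x$ and $y$ in the positions where $z_j$ has a $1$. This exchange is a bijection of $A^2$ that preserves the number of agreements, so $(x_j,y_j)$ is a uniform related pair. If $j\ne j'$, then $x_j$ and $y_{j'}$ agree wherever $z_j$ and $z_{j'}$ differ. There are at least $\nu/4$ such positions, so $x_j\not\sim y_{j'}$. ∎

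**Proof of Lemma 3.3.** A capped shortest-path distance is a metric. Each site has diameter at most $5$. Distances between different parts are at least $10$ and come from a line metric on their numbers. So $d$ is a metric.

Different clouds are at distance at least $1$. A path that leaves a cloud and returns has length at least $2$, so $d$ agrees with $d_Q$ on each cloud. Now consider a ball of radius $r$ that is not a single point.

- **Case $r<1$.** Choose $j\ge1$ with $2^{-j}\le r<2^{-j+1}$. The ball consists of the strings of one cloud that share their first $j-1$ digits. Splitting it by the $j$th digit gives $2^D$ sets of diameter at most $2^{-j-1}\le r/2$.
- **Case $1\le r<10$.** The ball lies in one site. That site has at most $M\le2^D$ clouds, each of diameter $1/2\le r/2$.
- **Case $r\ge10$.** Let $b=\lfloor r/10\rfloor$. The ball meets at most $2b+1\le3b$ consecutive parts. Any run of at most $b$ consecutive parts lies in a ball of radius $r/2$ centered in a middle part of the run. So $3\le 2^D$ balls suffice.

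Hence the doubling dimension is at most $D$.

Finally, $|Q|=H2^\beta\le 2^DkH^2$ and $H\le\epsilon^{-D}$, while $|X|\le(k/8)|Q|+k\le k|Q|/2$. This gives the size bound. Since $m\le k$, inequality (4) also gives

$$\lceil\log(m|X|)\rceil\le2\log k+\log H+\beta\le3\beta .\qquad∎$$
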